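# Strategizing against Many No-regret Learners: The Role of Nested Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A single learner can stop a strategic opponent from earning more than his Stackelberg value by running a no-swap-regret algorithm. Can several learners do the same when each sees only part of the opponent's action? We show that they can do so in every game if and only if their observations are *nested*, that is, totally ordered by informativeness. For $h$ nested levels of information, we give algorithms that use no communication and concede only $\tilde O(T^{1-1/(2h)})$ beyond the Stackelberg value in $T$ rounds. For every other information structure, we give a game in which all no-regret learners concede $\Omega(T)$. With many learners, the opponent can earn nearly $1$ per round in a game with Stackelberg value nearly $0$. Shared secret randomness makes the gain sublinear, but without nesting it cannot bring the worst-case gain below order $T/\log^2 T$.

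## 1 Introduction

Suppose that one strategic player, the *optimizer*, deals with $n$ *learners* for $T$ rounds, as a platform deals with its users. Each learner sees the part of the optimizer's action that concerns her and responds with a learning algorithm. The learners do not affect or observe one another, but the optimizer cares about what they do together.

The optimizer could play one mixed action throughout and let everybody learn to best respond. This earns at most the Stackelberg value $V$ per round. For $n=1$, Deng, Schneider and Sivan (2019) proved that a no-swap-regret learner holds every dynamic strategy to $VT+o(T)$. When can a group of learners enforce the same bound? When they cannot, how much can the optimizer gain?

**Our results.** The answer depends on how the learners' observations compare. Call them nested if, for any two learners, what one sees determines what the other sees.

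1. If the observations are nested with $h$ distinct levels, there are no-regret algorithms that hold every optimizer to $VT+\tilde O(T^{1-1/(2h)})$ (Theorem 5). They need no communication, no shared randomness and no knowledge of the optimizer's utility.
2. If the observations are not nested, there is a game in which the optimizer earns $(V+c)T$ against *any* no-regret algorithms with private randomness (Theorem 8). Here $c>0$ is an absolute constant. The algorithms may be designed together, with full knowledge of the game.
3. For every $\delta>0$ there is a game with many two-action learners, optimizer utilities in $\{0,1\}$ and $V\le\delta$, in which the optimizer earns $(1-\delta)T-o(T)$ against any such algorithms (Theorem 12).
4. Randomness that is shared by the learners and hidden from the optimizer always reduces the gain to $o(T)$. Even so, nesting is necessary for a polynomial rate (Theorem 13).

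The table shows the gain over $VT$ that the best algorithms concede, for the worst utilities on a given information structure.

| | Private coins | Shared secret coins |
|---|---|---|
| Nested, $h$ levels | $\tilde O(T^{1-1/(2h)})$ | $\tilde O(T^{1-1/(2h)})$ |
| Not nested | $\Theta(T)$ | $T/(\log T)^{\Theta(1)}$ |

In our algorithm, each learner compresses her history to a short record. She can compute the records of less informed learners, and she guards against every record that better informed learners might hold. One fixed point chooses the actions for all possible records at once. In the lower bounds for private coins, the optimizer simulates a tree of copies of the learners and asks each copy to predict a function of what its children are about to do.

These results are information-theoretic. Neither the algorithm nor the tree strategies are computationally efficient.

**Comparison to prior work.** Mansour et al. (2022) and Arunachaleswaran et al. (2025) extend the theorem of Deng et al. to one learner with a richer strategy space. Closest to our work, Collina et al. (2026) study non-manipulability with several learners. Among other things, they show that learners who each run the Blum–Mansour algorithm can be jointly manipulable. We ask which patterns of observation allow some choice of algorithms to enforce the Stackelberg value. The case $h=1$ of Theorem 5 is a standard fixed-point argument in the style of Kakade and Foster (2008), and we do not claim it as new.

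D'Andrea (2022) shows that an optimizer facing learners who interact with each other may fail to *reach* the Stackelberg value. Cai et al. (2023) study a seller who faces several mean-based buyers.

**Other related work.** Lemma 11 is a version of the parity argument by which Simon and Tomkowicz (2018) built a Bayesian game with no measurable approximate equilibrium. Bayesian games with nested information do have approximate equilibria (Jacobovic, Levy and Solan, 2024), which parallels our positive result.

We also use regret under time selections (Lehrer, 2003), the stationary-distribution method (Blum and Mansour, 2007), pessimistic estimators (Raghavan, 1988), and the conversion of a violated swap constraint into an optimizer's utility (Mansour et al., 2022). The upper bound in Theorem 13 applies the algorithm of Dagan et al. (2024) and Peng and Rubinstein (2024). Its lower bound uses a dyadic analogue of the Hilbert transform, in the spirit of Petermichl (2000). Fishelson and Mohri (2026) use the discrete Hilbert transform for calibration.

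## 2 Model and Preliminaries

### 2.1 Games and equilibria

The optimizer has a set $\mathcal A$ of $M$ actions. Learner $k\in[n]$ has a finite action set $\mathcal B_k$ and a *signal map* $s_k$ defined on $\mathcal A$. Her utility $u_k(a,b_k)$ depends on $a$ only through $s_k(a)$. The optimizer's utility $u_O(a,b)$ is an arbitrary function of $a$ and the profile $b\in\mathcal B=\prod_k\mathcal B_k$.

Utilities lie in $[-1,1]$ and extend linearly to mixed actions. Some examples use $[-4,4]$ and can be rescaled. We call $(\mathcal A,s_1,\dots,s_n)$ the *information structure*.

**Definition 1.** The *Stackelberg value* $V$ is the maximum of $u_O(\alpha,b)$ over $\alpha\in\Delta(\mathcal A)$ and profiles $b$ such that each $b_k$ maximizes $u_k(\alpha,\cdot)$.

Ties are thus broken in the optimizer's favor, which only strengthens our lower bounds.

**Definition 2.** An information structure is *nested* if, for all $j,k$, one of $s_j,s_k$ is a function of the other.

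In the nested case we identify signal maps that induce the same partition of $\mathcal A$. We list the distinct ones as $\sigma_1,\dots,\sigma_h$, with $\sigma_\ell$ a function of $\sigma_{\ell+1}$. Learner $k$ has *level* $\ell(k)$ if $s_k=\sigma_{\ell(k)}$.

### 2.2 No-regret learning and joint regret

In round $t$, the players simultaneously choose $a^t$ and $b^t$. Learner $k$ bases her choice on $s_k(a^1),\dots,s_k(a^{t-1})$ and her coins. She observes nothing else. The algorithms may depend on $T$ and on the game. If $s_k(a)$ is the reward vector $u_k(a,\cdot)$, this is the experts setting. A bandit learner sees less, so our lower bounds cover her too.

Coins are *private* if they are independent across learners, and *shared* if they may be correlated. They are private except in Section 5.

The optimizer knows the algorithms but not the coins. Our upper bounds allow him to react to the learners' past actions. In our lower bounds his action sequence is independent of the learners' coins, so by averaging it can be taken to be fixed.

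A learner is *no-regret* if, uniformly over fixed sequences $a^1,\dots,a^T$,
$$\max_{b'\in\mathcal B_k}\ \mathbb E\sum_t\big(u_k(a^t,b')-u_k(a^t,b_k^t)\big)\le o(T).$$

**Definition 3.** The *joint regret* of a play of the repeated game is
$$\mathrm{JReg}=\max_{k,\ b\in\mathcal B,\ b'\in\mathcal B_k}\ \mathbb E\sum_t \mathbf 1[b^t=b]\,\big(u_k(a^t,b')-u_k(a^t,b_k)\big).$$

Swap regret conditions on a learner's own action, whereas joint regret conditions on everyone's. The next lemma is the no-swap-regret bound of Deng et al. in this notation.

**Lemma 4.** *For every game $G$ there is a constant $C_G$ such that the optimizer's expected utility is at most $VT+C_G\cdot\mathrm{JReg}$.*

*Proof.* For $\varphi\in\Delta(\mathcal A\times\mathcal B)$, let $R_{k,b,b'}(\varphi)=\sum_a\varphi(a,b)(u_k(a,b')-u_k(a,b_k))$. All these quantities are nonpositive exactly when each $b$ in the support is a profile of best responses to $\varphi(\cdot\mid b)$. So $V$ is the maximum of $u_O(\varphi)$ under these linear constraints.

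By linear programming duality, there are multipliers $\lambda\ge0$ with $u_O(\varphi)\le V+\sum\lambda_{k,b,b'}R_{k,b,b'}(\varphi)$ for all $\varphi$. Apply this to the expected empirical distribution of play, with $C_G=\sum\lambda_{k,b,b'}$. ∎

## 3 Playing against learners with nested information

**Theorem 5.** *Let the information structure be nested with $h$ levels. Let $T\ge2^h$ and $\Lambda=\ln(nM|\mathcal B|^2T)$. There are private-coin algorithms, independent of $u_O$, such that against every optimizer*
$$\mathrm{JReg}\le 23\,T^{1-1/(2h)}\sqrt\Lambda .$$
*Hence every learner is no-regret, and every optimizer receives at most $VT+O(T^{1-1/(2h)}\sqrt{\log T})$.*

*Proof.* Write $u_k(s,\cdot)$ for the utility of learner $k$ when her signal is $s$. Put $H=\lfloor T^{1/h}\rfloor\ge2$ and $m_\ell=H^{h+1-\ell}$. For each level $\ell$, split the rounds into $m_\ell$ consecutive nonempty blocks of length at most $L_\ell=2T/m_\ell$. Better informed learners thus have fewer blocks.

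A level-$\ell$ *record* $\tau_\ell$ lists, for each level-$\ell$ block $I$, a round $t_I\in I$ and a value $s_I$ of $\sigma_\ell$. Its *past* at round $t$ consists of the entries for blocks that end before $t$. We write $\tau_{\le\ell}=(\tau_1,\dots,\tau_\ell)$ and $\tau_{>\ell}=(\tau_{\ell+1},\dots,\tau_h)$.

A *plan* specifies a mixed action $p_k^t(\cdot\mid\tau_{\le\ell(k)})$ for every round, learner and tuple of records. This mixed action may depend only on the pasts of those records at round $t$. Write
$$p^t(b\mid\tau)=\prod_kp^t_k(b_k\mid\tau_{\le\ell(k)}).$$

A level-$\ell$ *test* is a tuple $e=(k,b,b',\tau_{>\ell})$ with $\ell(k)=\ell$, $b\in\mathcal B$ and $b'\in\mathcal B_k$. There are at most $(TM)^{m_j}$ records of level $j$. So the logarithm of the number of level-$\ell$ tests is at most
$$\Lambda\Big(1+\sum_{j>\ell}m_j\Big)\le \frac{2\Lambda m_\ell}{H}=:\lambda_\ell .$$
Let $\eta_\ell=\sqrt{\lambda_\ell/(2L_\ell^2m_\ell)}$. Given $\tau_{\le\ell}$, which we suppress in the notation, define the gain and the weight of a test by
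$$g_t(e,s)=p^t(b\mid\tau)\big(u_k(s,b')-u_k(s,b_k)\big),$$
$$w_t(e)=\exp\Big(\eta_\ell\sum_{I\text{ ends before }t}|I|\,g_{t_I}(e,s_I)\Big).$$
The sum is over level-$\ell$ blocks. For fixed $e$, the weight $w_t(e)$ depends only on the plan before round $t$ and on the past of $\tau_{\le\ell}$.

*Step 1: the plan.* We construct a plan such that
$$\sum_e w_t(e)\,g_t(e,s)=0\qquad\text{for all }t,\ \ell,\ \tau_{\le\ell}\text{ and }s,\tag{1}$$
where $e$ ranges over the level-$\ell$ tests.

Suppose the plan is defined before round $t$. Its round-$t$ part is a point in a finite product of simplices, with one simplex for each learner $k$ and each past of $\tau_{\le\ell(k)}$. Given such a point, associate with each simplex the nonnegative rates
$$Q(\beta,\beta')=\sum_{\tau_{>\ell(k)}}\ \sum_{b:\,b_k=\beta}w_t(k,b,\beta',\tau_{>\ell(k)})\prod_{j\ne k}p_j^t(b_j\mid\tau_{\le\ell(j)}),\qquad\beta,\beta'\in\mathcal B_k.$$
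The stationary distributions of the continuous-time Markov chain with rates $Q$ form a nonempty convex set. This correspondence has a closed graph, and $Q$ is continuous in the point. By Kakutani's theorem, there is a point at which every mixed action $\pi=p_k^t(\cdot\mid\tau_{\le\ell(k)})$ is stationary for its own $Q$.

The tests of learner $k$ then contribute
$$\sum_{\beta,\beta'}\pi(\beta)Q(\beta,\beta')\big(u_k(s,\beta')-u_k(s,\beta)\big)=0$$
to (1). This completes the construction. The plan is fixed before play begins.

*Step 2: the play.* The true records are built as follows. For a level-$\ell$ test $e$, let
$$G(e)=\sum_t g_t(e,\sigma_\ell(a^t)),\qquad \hat G(e)=\sum_I|I|\,g_{t_I}(e,s_I),$$
where both sums cover the level-$\ell$ blocks completed so far. When a level-$\ell$ block $I$ ends, append to $\tau_\ell$ the entry $(t_I,\sigma_\ell(a^{t_I}))$, with $t_I\in I$, that minimizes the updated value of
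$$\Psi=\sum_e\exp\big(\eta_\ell(G(e)-\hat G(e))\big).$$
Ties go to the earliest round.

This rule is deterministic and uses only signals of levels at most $\ell$. By nesting, learner $k$ can therefore compute the past of $\tau_{\le\ell(k)}$ in every round. She samples her action from $p^t_k(\cdot\mid\tau_{\le\ell(k)})$ with fresh private coins.

*Step 3: the regret.* Fix a sequence of optimizer actions and a level, and drop the subscript $\ell$. By Hoeffding's lemma, a mean-zero variable $X$ with values in an interval of length $4L$ has $\mathbb E\exp(\eta X)\le\exp(2\eta^2L^2)$. We apply this twice.

First, if $t_I$ were uniform in $I$, the increment of $G(e)-\hat G(e)$ would be such a variable for each $e$. So our choice multiplies $\Psi$ by at most $\exp(2\eta^2L^2)$.

Second, by (1), $|I|\,g_{t_I}(e,s_I)$ is such a variable when $e$ is drawn in proportion to $w_{t_I}(e)$. So each block multiplies $\sum_e\exp(\eta\hat G(e))$ by at most the same factor.

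Both sums start at no more than $\exp(\lambda)$. At the end, every test therefore satisfies
$$G(e)\le 2\Big(\frac\lambda\eta+2\eta L^2m\Big)=4L\sqrt{2\lambda m}=16\,T\sqrt{\Lambda/H}\le23\,T^{1-1/(2h)}\sqrt\Lambda .$$
This includes the tests that contain the true records $\tau_{>\ell}$.

Given the history, $b^t$ has law $p^t(\cdot\mid\tau)$ and is independent of $a^t$. Taking expectations gives the bound on JReg. Summing over $b$ shows that each learner is no-regret, and Lemma 4 bounds the optimizer's utility. ∎

## 4 Playing against learners with non-nested information

### 4.1 Beating the Stackelberg value

Suppose that neither of $s_1,s_2$ is a function of the other. Then there are actions $a_1^+,a_1^-$ that learner 1 can tell apart and learner 2 cannot. There are also actions $a_2^+,a_2^-$ with the roles reversed. The two pairs may overlap. We give every other learner a single action.

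For $x,y\in[-1,1]$, define a mixed action $\alpha(x,y)$ as follows. Draw a *selector* $w\in\{1,2\}$ uniformly. Then play $a_w^{\pm}$, where the random sign has mean $x$ if $w=1$ and mean $y$ if $w=2$.

Let $\chi(a)=\mathbf 1[s_1(a)=s_1(a_1^+)]$ and $r_1(a)=4\chi(a)-1-2\chi(a_2^+)$. Define $r_2$ symmetrically. Then $r_k$ is a function of $s_k$, $|r_k|\le3$, and under $\alpha(x,y)$ we have
$$\mathbb E\,r_1(a)=x,\qquad \mathbb E\,r_2(a)=y.\tag2$$

Let $w^1,\dots,w^T$ be independent selectors. A *process* is a sequence $x=(x_t)$ in which $x_t$ is a real function of $w^{<t}$. Write $\langle x,y\rangle=\frac1T\sum_t\mathbb E\,x_ty_t$, with the corresponding normalized norms $\|\cdot\|_1\le\|\cdot\|_2$. Products of processes are pointwise. Let $\mathcal X$ be the set of $[-1,1]$-valued processes.

A map $p$ from $\mathcal X$ to $[0,1]$-valued processes is *causal* if $p(x)_t$ is a function of $w^{<t}$ and the values $x_1,\dots,x_{t-1}$, continuous in those values. For a causal $p$ and any $[0,1]$-valued process $c$, the equation
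$$x=c-p(x)\tag3$$
has a solution $x\in\mathcal X$, obtained by recursion on $t$.

Think of $p(x)_t$ as the probability that a learner accepts an offer worth $x_t$. Her worst regret when the rounds are weighted by a nonnegative process $\omega$ is
$$W_p(\omega)=\sup_{x\in\mathcal X}\max\big\{\langle x,\omega(1-p(x))\rangle,\ -\langle x,\omega\,p(x)\rangle\big\}.$$

**Definition 6.** A causal map $p$ is *$\varepsilon$-consistent* if $W_p(p(x'))\le\varepsilon$ and $W_p(1-p(x'))\le\varepsilon$ for all $x'\in\mathcal X$.

A consistent learner has small regret on the rounds picked out by her own behavior on any *other* input. We prove in Section 4.2 that this is impossible.

**Lemma 7.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $T$, no causal map is $\varepsilon_0$-consistent.*

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Every non-nested information structure carries a game in which, against any no-regret learners with private coins, the optimizer can obtain at least $(V+c)T$ for all large $T$.*

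*Proof.* Choose $\mu>0$ so small that $\varepsilon=3010\mu$ satisfies $\varepsilon+3\sqrt\varepsilon\le\min\{\varepsilon_0,1\}$.

*The game.* Learners 1 and 2 each choose an *index* in $\{0,\dots,4\}$ and a bit. With $\xi_i=(2i-4)/5$, let
$$u_k(a,(i,\beta))=r_k(a)\,\xi_i-\xi_i^2/2+\mu\beta\,(r_k(a)-\xi_i).$$
Suppose learner 1 plays $(i,\beta)$ and learner 2 plays $(j,\gamma)$. Put $\rho_1=r_1(a)-\xi_i$ and $\rho_2=r_2(a)-\xi_j$. The optimizer's utility is $0$ if $i\ge2$, and is otherwise given by the table.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $i=0$ | $\rho_2(\beta-\gamma)$ | $\rho_1(1-\beta)\gamma$ | $-\rho_1\beta\gamma$ | $\rho_1(1-\beta)(1-\gamma)$ | $-\rho_1\beta(1-\gamma)$ |
| $i=1$ | $\rho_1(\gamma-\beta)$ | $\rho_2(\beta-\gamma)$ | $\rho_2(\beta-\gamma)$ | $\rho_2(\beta-\gamma)$ | $\rho_2(\beta-\gamma)$ |

If learner $k$ best responds with bit 1, then $\mathbb E\rho_k\ge0$. If she best responds with bit 0, then $\mathbb E\rho_k\le0$. So every entry has nonpositive mean under best responses. Since $\alpha(0,0)$ induces $i=2$, we have $V=0$.

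*The strategies.* Take $T$ so large that both learners have regret at most $\mu T$. Suppose that no sequence earns the optimizer more than $\mu T$. For indices $i,j$ and processes $x,y\in\mathcal X$, let him play $\alpha(\xi_i+x_t/10,\ \xi_j+y_t/10)$ in round $t$, with selector $w^t$.

Condition on $w^{<t}$. The past signals of learner 1 then depend only on the signs drawn in rounds with selector 1. Those of learner 2 depend only on the other signs. As their coins are private, $a^t,b_1^t,b_2^t$ are conditionally independent.

The conditional law of $b^t_1$ does not depend on $j$ or $y$, and it is a polynomial in $x_1,\dots,x_{t-1}$. Let $p^i(x)_t$ be the conditional probability that learner 1 plays bit 1. Define $q^j(y)_t$ likewise for learner 2. These maps are causal.

Compared with the fixed action $(i,0)$, learner 1 loses at least $(0.3^2-0.1^2)/2=0.04$ in expectation from the index terms whenever her index is not $i$. She gains at most $2\mu$ per round from the bit term. So the expected fraction of rounds in which her index is not $i$ is at most $3\mu/0.04=75\mu$. The same holds for learner 2 and $j$.

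Given the learners' actions, replacing the optimizer's utility by entry $(i,j)$ of the table changes its conditional mean by at most 2. So entry $(i,j)$, averaged over all rounds, has expectation at most $\mu+2\cdot150\mu=\varepsilon/10$. By (2) and conditional independence, for all $x,y\in\mathcal X$,
$$\begin{aligned}\langle y,\ p^0(x)-q^0(y)\rangle&\le\varepsilon,\\ \langle x,\ q^0(y)-p^1(x)\rangle&\le\varepsilon,\\ \langle y,\ p^1(x)-q^j(y)\rangle&\le\varepsilon\qquad(j=1,\dots,4),\end{aligned}\tag4$$
and
$$\begin{aligned}\langle x,(1-p^0(x))\,q^1(y)\rangle&\le\varepsilon,&-\langle x,p^0(x)\,q^2(y)\rangle&\le\varepsilon,\\ \langle x,(1-p^0(x))(1-q^3(y))\rangle&\le\varepsilon,&-\langle x,p^0(x)(1-q^4(y))\rangle&\le\varepsilon.\end{aligned}\tag5$$

*The contradiction.* Fix $x'\in\mathcal X$. Solve $y'=p^0(x')-q^0(y')$ as in (3). The first line of (4) gives $\|p^0(x')-q^0(y')\|_2\le\sqrt\varepsilon$.

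In the same way, the second line gives $x''$ with $p^1(x'')$ within $\sqrt\varepsilon$ of $q^0(y')$. For each $j\ge1$, the third line gives $y^j$ with $q^j(y^j)$ within $\sqrt\varepsilon$ of $p^1(x'')$. Hence
$$\|q^j(y^j)-p^0(x')\|_1\le3\sqrt\varepsilon .$$
Substituting $y^1,\dots,y^4$ into (5) shows that $p^0$ is $(\varepsilon+3\sqrt\varepsilon)$-consistent. This contradicts Lemma 7. After rescaling the utilities to $[-1,1]$, we may take $c=\mu/4$. ∎

**Corollary 9.** *An information structure is nested if and only if, in every game on it, some no-regret learners with private coins hold the optimizer to $VT+o(T)$. This holds whether or not the algorithms may depend on $u_O$.*

If the optimizer has two actions, every information structure is nested. With three actions, the signals $s_1(a)=\mathbf 1[a=1]$ and $s_2(a)=\mathbf 1[a=3]$ already defeat all no-regret algorithms.

### 4.2 No learner is consistent

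Lemma 7 follows from two facts. The first is that a consistent learner has small regret under every continuous function of two of her own behaviors.

**Lemma 10.** *Let $F:[0,1]^2\to[0,\infty)$ be continuous and let $\eta>0$. There is $\varepsilon>0$, independent of $T$, such that every $\varepsilon$-consistent $p$ satisfies*
$$W_p\big(F(p(x'),p(x''))\big)\le\eta\qquad\text{for all }x',x''\in\mathcal X .$$

*Proof.* Let $\mathcal K$ be the set of nonnegative continuous $F(u,v)$ for which the claim holds for every $\eta$. The functional $W_p$ is nonnegative, subadditive, positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. So $\mathcal K$ is a convex cone that is closed under uniform limits. It contains $u$, $1-u$, $v$ and $1-v$ by Definition 6, and hence the nonnegative constants.

Let $A,B\in\mathcal K$ with $A+B\ge m>0$. Use the same letters for the processes obtained by evaluating them at $(p(x'),p(x''))$. Put $c=A/(A+B)$ and solve $x=c-p(x)$. Then
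$$A(1-p(x))-B\,p(x)=(A+B)\,x.$$
Taking the inner product with $x$ gives $m\|x\|_2^2\le W_p(A)+W_p(B)$. Therefore
$$W_p(c)\le W_p(p(x))+\|x\|_1\le\varepsilon+\sqrt{(W_p(A)+W_p(B))/m},$$
and so $A/(A+B)\in\mathcal K$.

If $B>0$, then $A/B$ is the uniform limit of $NA/(A+NB)$ as $N\to\infty$, so $A/B\in\mathcal K$. Applying this twice gives $A(B+1/N)\in\mathcal K$ for all $A,B\in\mathcal K$, and then $AB\in\mathcal K$. Thus $\mathcal K$ contains the Bernstein polynomials of every nonnegative continuous function, and their uniform limits. ∎

The second fact is the parity argument of Simon and Tomkowicz. Give each vertex $v$ of the infinite rooted binary tree a label $(\zeta_v,\theta_v)$, independent and uniform in $\{0,1\}\times[0,1]$. The root is $\varnothing$, and the children of $v$ are $v0$ and $v1$.

**Lemma 11.** *Let $f$ be a measurable $\{0,1\}$-valued function of finitely many labels. Let $f_v$ be the same function applied to the subtree at $v$. Then*
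$$\Pr[f\ne\zeta_\varnothing\oplus f_0\oplus f_1]>1/16 .$$

*Proof.* Suppose not. Take two labelings that agree at depths less than $d$ and are independent elsewhere. Let $\delta_d$ be the probability that they give different values of $f$. These values are conditionally i.i.d., so $\delta_d\le1/2$.

The two values of $\zeta_\varnothing\oplus f_0\oplus f_1$ differ with probability $1/2$ if $d=0$, and with probability $2\delta_{d-1}(1-\delta_{d-1})$ otherwise. Hence
$$\delta_0\ge\tfrac12-\tfrac18,\qquad\delta_d\ge2\delta_{d-1}(1-\delta_{d-1})-\tfrac18 .$$
By induction, $\delta_d\ge1/4$ for all $d$. But $\delta_d=0$ for large $d$. ∎

*Proof of Lemma 7.* Let $p$ be $\varepsilon$-consistent, with $\varepsilon$ to be chosen. Place a copy of $p$ at each vertex. Define, by recursion on $t$,
$$P^v_t=p(x^v)_t,\qquad f^v_t=\mathbf 1[P_t^v>\theta_v],$$
$$z^v_t=\zeta_v\oplus f_t^{v0}\oplus f_t^{v1},\qquad x^v_t=z^v_t-P^v_t .$$
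By causality this is well defined, and $x^v\in\mathcal X$ for each labeling. For fixed $t$ and fixed selectors, each quantity is a function of finitely many labels in the subtree at $v$, and it is the same function for all $v$. Moreover, $P^v$, $z^v$ and $x^v$ do not depend on $\theta_v$. We omit the superscript at the root.

Averaging over $\theta_\varnothing$ alone, $f_t\neq z_t$ with probability $|z_t-P_t|=|x_t|$. Lemma 11 gives $\mathbb E|x_t|>1/16$ for every $t$ and all selectors. With expectation over the labels, it follows that
$$\mathbb E\|x\|_2^2>1/256.\tag6$$

Let $\eta=1/2000$ and $\psi_\theta(u)=\min\{1,\max\{0,(u-\theta)/\eta\}\}$. Let $F_{\zeta,\theta,\theta'}(u,v)$ be the multilinear extension of parity, evaluated at $(\zeta,\psi_\theta(u),\psi_{\theta'}(v))$. Put
$$\tilde z=F_{\zeta_\varnothing,\theta_0,\theta_1}(P^0,P^1).$$
Since $\theta_v$ is independent of $P^v$, we have $\mathbb E\|z-\tilde z\|_1\le2\eta$.

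The functions $F_{\zeta,\theta,\theta'}$ and $1-F_{\zeta,\theta,\theta'}$ form a compact family in the uniform norm. Apply Lemma 10 to a finite $\eta$-net of this family. This gives an absolute $\varepsilon$ for which $W_p(\tilde z)$ and $W_p(1-\tilde z)$ are at most $2\eta$, for every labeling.

Finally, $\tilde z-P=\tilde z(1-P)-(1-\tilde z)P$, so
$$\|x\|_2^2=\langle x,z-P\rangle\le\|z-\tilde z\|_1+W_p(\tilde z)+W_p(1-\tilde z).$$
Thus $\mathbb E\|x\|_2^2\le6\eta<1/256$, contradicting (6). ∎

### 4.3 Winning almost every round

The constant in Theorem 8 is very small. With more learners, the gain approaches the whole range of the optimizer's utility.

In a *$\delta$-offer game*, the optimizer makes each learner $k$ an offer $a_k\in\{0,1\}$, which is her signal. She simultaneously accepts ($b_k=1$) or rejects ($b_k=0$), and she receives $b_k(a_k-\delta)$.

**Theorem 12.** *For every $\delta\in(0,1)$ there is a $\delta$-offer game with $u_O\in\{0,1\}$ and $V\le\delta$ in which the optimizer can obtain $(1-\delta)T-o(T)$ against any no-regret learners with private coins.*

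The proof is in the appendix. Deng et al. show that a lone two-action learner who is no-regret can never be exploited beyond $V$. Every learner in Theorem 12 is of this kind.

## 5 Playing against learners with shared coins

**Theorem 13.** *Suppose the learners share coins that the optimizer does not see.*

1. *For every information structure and all utilities of the learners, there are no-regret algorithms that hold every optimizer to $VT+O(T\log\log T/\log T)$.*
2. *For every non-nested information structure, there are utilities for the learners and two utilities for the optimizer with the following property. Against any no-regret algorithms that do not depend on $u_O$, and for all large $T$, one of the two optimizers can obtain $VT+\Omega(T/\log^2T)$.*

The proof is in the appendix. By Theorems 5 and 13, nesting is also the exact condition for shared-coin learners to hold all optimizers to $VT+T^{1-\Omega(1)}$.

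We do not know whether two learners suffice for a gap close to 1, as in Theorem 12. Nor do we have a lower bound that matches the exponent in Theorem 5, though we expect its dependence on $h$ to be necessary.

**Conjecture 14.** *There is a constant $C$ such that, for every $h$, some game with $h$ nested levels lets the optimizer obtain $VT+\Omega(T^{1-C/h})$ against all no-regret learners with private coins.*

## Appendix

### Proof of Theorem 12

Let $\eta=\delta/5$, $K=\lceil3/(\delta\eta)\rceil$ and $m=\lceil2K/\eta^2\rceil$. Choose an integer $D\ge1$ with $(1-\eta)^D\le\eta^2/(2K)$. Let
$$J=\lceil D/\eta\rceil,\qquad Q=\lceil2Jm/\eta\rceil,\qquad\Theta=\Big\{\tfrac13+\tfrac i{3Q}:i\in[Q]\Big\}.$$

*The game.* There are $J$ groups of learners. Group $g$ consists of $m$ cells $(g,j)$, each with $9Q^3$ learners.

A *key* is a tuple $(g,F,\theta_1,\dots,\theta_J)$. Here $g\in[J]$, each $\theta_{g'}$ lies in $\Theta$, and $F$ maps $(J-1)$-tuples of subsets of $[m]$ to $[m]$. We add enough further learners, called the *register*, for their action profile to encode a key through a fixed surjection.

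Given $b$, read the key from the register. For each group $g'$, let $\hat L_{g'}$ be the set of $j$ for which more than a $\theta_{g'}$ fraction of cell $(g',j)$ accepts. Put $\hat z=F((\hat L_{g'})_{g'\ne g})$. If someone in cell $(g,\hat z)$ rejects, let $u_O(a,b)$ be the offer made to the first such learner. Otherwise let $u_O(a,b)=0$.

This learner is determined by $b$ alone. Rejecting is a best response only if her offer equals 1 with probability at most $\delta$. So $V\le\delta$.

*The simulation.* A stream $z\in[m]^T$ is *fed* to group $g$ by offering 1 to cell $(g,z_t)$ in round $t$, and 0 to the rest of the group.

Consider the infinite rooted tree in which each vertex has a type in $[J]$ and has one child of every other type. The root's type is uniform. Each vertex $v$ has an independent uniform threshold $\theta_v\in\Theta$ and an independent uniformly random function $F_v$ of the kind used in keys.

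Define streams $z^v$ by recursion on $t$. If $v$ has type $g$, let $P^v_t(j)$ be the expected fraction of cell $(g,j)$ that accepts in round $t$ after the group is fed $z^v_1,\dots,z^v_{t-1}$. Set
$$L^v_t=\{j:P_t^v(j)>\theta_v\},\qquad z^v_t=F_v\big((L_t^{v'})_{v'\text{ a child of }v}\big),$$
with the children ordered by type. These quantities depend on finitely many labels in the subtree at $v$. Also, $P^v$ does not depend on $\theta_v$.

The optimizer samples the labeled tree. The root and its children include exactly one vertex of each type, and he feeds each group the stream of the corresponding vertex. To the register he makes constant offers that encode the root's type, the root's function and the thresholds of these $J$ vertices.

*The root rarely anticipates its stream.* Fix $t$, and write $L,z$ for the root's values in round $t$. Let
$$\pi(g)=\Pr\big[z\in L\text{ and }|L|\le K\ \big|\ \text{the root has type }g\big].$$
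We claim that $\Gamma=\{g:\pi(g)\ge2\eta\}$ has at most $D$ elements.

Take two labelings of the tree with root type $g$ that agree at depths less than $d$ and are independent elsewhere. Let $(L,z)$ and $(L',z')$ be the resulting values, and put $\kappa_d(g)=\Pr[L=L']$.

Given the common labels, the two pairs are i.i.d. Let $\nu$ be the conditional law of $z'$. If $|L|\le K$, then $\nu(L)^2\le K\sum_j\nu(j)^2$. Jensen's inequality now gives
$$\kappa_d(g)\le1-\pi(g)+\Pr[z'\in L,\ |L|\le K]\le1-\pi(g)+\sqrt{K\Pr[z=z']}.$$
For $d=0$ we have $\Pr[z=z']=1/m$. For $d\ge1$, the root's function is independent of the children's subtrees, and these are independent of each other. So
$$\Pr[z=z']\le\frac1m+\prod_{g'\ne g}\kappa_{d-1}(g').$$
If $|\Gamma|>D$, induction on $d$ gives, for all $g\in\Gamma$,
$$\kappa_d(g)\le1-2\eta+\sqrt{K\big(1/m+(1-\eta)^D\big)}\le1-\eta.$$
But $\kappa_d(g)=1$ for large $d$. This proves the claim. Averaging over the root's type,
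$$\Pr[z\in L\text{ and }|L|\le K]\le2\eta+D/J\le3\eta.\tag7$$

*The root's set is usually small.* Each learner has regret $o(T)$ against always rejecting. So, for any fixed offers, $\delta\sum_t\mathbb E\,b^t_k\le\sum_ta_k^t+o(T)$.

Average this within each cell of the root's group, and sum over the cells. This gives $\delta\sum_{t,j}P_t(j)\le T+o(T)$. Since $|L_t|\le3\sum_jP_t(j)$, Markov's inequality yields
$$\sum_t\Pr[|L_t|>K]\le\eta T+o(T).\tag8$$

*The real play matches the simulation.* The register's learners face constant offers and are no-regret. So they display the intended key in all but $o(T)$ rounds, in expectation.

Given the labels, the learners act independently. By Chebyshev's inequality, a cell's accepting fraction differs from its mean by at least $1/(6Q)$ with probability at most $1/Q$. The threshold lies at distance less than $1/(6Q)$ from that mean with probability at most $1/Q$. So in each round, with probability at least $1-2Jm/Q\ge1-\eta$, all $J$ sets computed from the real actions with the intended thresholds equal their simulated counterparts.

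Suppose this happens, the key is correct, and $z_t\notin L_t$ at the root. Then $\hat z=z_t$. At most two thirds of cell $(g,\hat z)$ accept, and everyone in that cell is offered 1. The optimizer therefore receives 1.

By (7) and (8), his expected utility is at least $(1-5\eta)T-o(T)=(1-\delta)T-o(T)$. ∎

### Proof of Theorem 13

**Part 1.** Let $d$ be the largest integer with $d^{2d}\le\sqrt T$, and put $H=d^2$. Ignoring at most $\sqrt T$ final rounds, assume that $H^d$ divides $T$. For $0\le i\le d$, split the rounds into consecutive intervals of length $H^{d-i}$, called the intervals of scale $i$.

For $i<d$, each learner runs a fresh copy of Multiplicative Weights in every interval of scale $i$. The copy takes $H$ steps, one for each subinterval of scale $i+1$, and uses her average rewards on that subinterval. In each round, the shared coins choose a fresh uniform $i\in\{0,\dots,d-1\}$. The learners then sample independently from their scale-$i$ mixed actions.

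Let $\bar u(a,b)=\sum_ku_k(a,b_k)$. For a given sequence of optimizer actions, put
$$S_i=\sum_{I\text{ of scale }i}\ \max_{b}\sum_{t\in I}\bar u(a^t,b).$$
Since $\bar u$ is additive, the scale-$i$ strategies earn at least $S_i-O(T/\sqrt H)$ under $\bar u$. They are constant on intervals of scale $i+1$. So after any map $\mathcal B\to\mathcal B$ is applied to the profile, they earn at most $S_{i+1}$.

Averaging over $i$, no such map gains more than
$$\frac{S_d-S_0}{d}+O\Big(\frac{T}{\sqrt H}\Big)=O(T/d).$$
Each term in Definition 3 is the expected gain of one such map. Hence $\mathrm{JReg}=O(T/d)$, where $d=\Theta(\log T/\log\log T)$, and Lemma 4 applies.

**Part 2.** We use $\alpha$, $r_1$ and $r_2$ from Section 4.1. Learners 1 and 2 choose $b_k\in\{0,1\}$ and receive $r_k(a)b_k$. The two optimizer utilities are
$$r_1(a)(b_2-b_1)\qquad\text{and}\qquad r_2(a)(b_1-b_2).$$
As in Theorem 8, both have $V=0$.

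Suppose the optimizer plays $\alpha(x_t,y_t)$ independently across rounds, for fixed $x,y\in[-1,1]^T$. Even with shared coins, $p_t(x)=\Pr[b_1^t=1]$ is a polynomial in $x_1,\dots,x_{t-1}$ alone. Define $q_t(y)$ likewise for learner 2. The first optimizer earns $\sum_tx_t(q_t(y)-p_t(x))$.

Let $d=\lceil\log_2T\rceil$. Identify the rounds, in order, with the first $T$ leaves of a binary tree of depth $d$. Give each non-root vertex $v$ an independent Gaussian $G_v$ with mean 0 and variance $1/d$. For siblings $v$ (left) and $v'$ (right), put $\tilde G_{v'}=G_v$ and $\tilde G_v=-G_{v'}$.

Let $Y_t$ and $Z_t$ be the sums of $G$ and $\tilde G$ along the path to leaf $t$. They are standard normal, and
$$\operatorname{Cov}(Z_t,Y_t)=0,\qquad\operatorname{Cov}(Z_t,Y_s)=1/d\quad\text{for }s<t.$$
The sequence $Y^\phi=Y\cos\phi+Z\sin\phi$ has the same law as $Y$, because it arises by rotating each sibling pair.

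Let $U$ be independent and uniform on $[0,2\pi)$. Put $X^\phi_t=\cos(U+Y^\phi_t)$ and $X=X^0$. Define
$$\pi_1=\frac1T\sum_t\mathbb E[X_t\,p_t(X)],\qquad\pi_2=\frac1T\sum_t\mathbb E[X_t\,q_t(X)].$$
By symmetry between the two optimizers, assume $\pi_2\ge\pi_1$. Since learner 2 is no-regret,
$$\pi_2+o(1)\ \ge\ \mathbb E\max\Big\{0,\frac1T\sum_tX_t\Big\}\ \ge\ \frac1T\sum_t\mathbb E\Big[\frac{1+\cos U}2\,X_t\Big]=\frac{e^{-1/2}}4 .$$
So $\pi_2\ge1/7$ for large $T$.

Let $f_t(\phi)=\mathbb E[X_t^\phi\,q_t(X)]$. Both $Y^\phi_t$ and its derivative in $\phi$ are standard normal, so $|f_t''|\le2$. Also, $\sum_{s<t}\partial_{Y_s}q_t(X)=\partial_Uq_t(X)$. Gaussian integration by parts, followed by integration by parts in $U$, gives
$$\begin{aligned}f_t'(0)&=-\mathbb E\big[Z_t\sin(U+Y_t)\,q_t(X)\big]\\&=-\frac1d\,\mathbb E\big[\sin(U+Y_t)\,\partial_Uq_t(X)\big]=\frac{f_t(0)}d .\end{aligned}$$

The first optimizer draws $U$ and the Gaussians in advance, and plays $x=X^\phi$ and $y=X$ with $\phi=1/(14d)$. His expected utility per round is
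$$\frac1T\sum_tf_t(\phi)-\pi_1\ \ge\ \pi_2-\pi_1+\frac{\phi\,\pi_2}d-\phi^2\ \ge\ \frac1{196\,d^2}.$$
Since $V=0$, this is a gain of $\Omega(T/\log^2T)$. ∎
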